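# Nearly Optimal Approximation for Socially Fair Clustering with Representative Centers

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic polynomial-time $e^{O(p)}\log^2\ell\,(\log\log\ell)^2$-approximation algorithm for socially fair $\ell_p$-clustering with a matroid constraint on the centers. The input is a metric space with $\ell$ weighted groups of points, and the objective is the largest clustering cost of a group. The matroid can, for example, impose demographic quotas on the centers. Our algorithm satisfies this constraint exactly. It also meets individual service radii up to an absolute constant factor. The previous guarantee was linear in $\ell$.

We complement the algorithm with an $\Omega(\log^2\ell/(\log\log\ell)^4)$ hardness result, which holds for quotas on the real line. Thus, for every fixed $p$, requiring representative centers raises the approximation threshold of socially fair clustering from $\Theta(\log\ell/\log\log\ell)$ to $\log^{2+o(1)}\ell$.

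## 1 Introduction

A clustering of people can be unfair in several ways. Some group may be served much worse than the others. The centers, which often act as delegates or as a summary of the data, may misrepresent the population. A single person may be left very far from every center. These concerns are known as *social fairness* [ABV21, GSV21], *fair representation* [KAM19, HMV23], and *individual fairness* [JKL20]. Each has good approximation algorithms, but enforcing one does not enforce the others. In this paper, we ask how well they can be achieved together.

**Definition 1 (Socially Fair Matroid Clustering).** The input consists of a metric space $(P,d)$ on $n$ points, weight functions $w_1,\dots,w_\ell:P\to\mathbb R_{\ge0}$, a matroid $\mathcal M$ on $P$ given by an independence oracle, and radii $r(v)\in(0,\infty]$. A nonempty set $C\subseteq P$ is *feasible* if it is independent in $\mathcal M$ and $d(v,C)\le r(v)$ for all $v$. The goal is to find a feasible set minimizing
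$$\operatorname{fair-cost}(C)=\max_{j\in[\ell]}\operatorname{cost}_j(C),\qquad \operatorname{cost}_j(C)=\sum_{v\in P}w_j(v)\,d(v,C)^p .$$

The main example is that of quotas. The points are partitioned into types, and we must open $k$ centers with a lower and an upper bound on the number of each type. The sets meeting these bounds are the bases of a matroid. Extending an independent set to a basis increases no distance, so Definition 1 covers this case. The values $p=1$ and $p=2$ correspond to $k$-medians and $k$-means.

Two special cases are well understood. Suppose first that the only constraint is $|C|\le k$. Anthony et al. [AGGN10] obtained an $O(\log n+\log\ell)$-approximation for $p=1$. Makarychev and Vakilian [MV21] obtained $e^{O(p)}\log\ell/\log\log\ell$ for all $p$, matching the lower bound of [BCMN14].

Suppose instead that there is one group. Then $e^{O(p)}$-approximations are known for matroids and quotas [KKNSS11, VY22, HMV23]. Bajpai and Chekuri [BC22] add radii for $p=1$. Applying such an algorithm to $\sum_j w_j$ gives a ratio linear in $\ell$. To our knowledge, no better polynomial-time guarantee has been published for many groups together with quotas.

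**Our Results.** We determine the approximability of the problem up to a factor of $O((\log\log\ell)^6)$ for every fixed $p\ge1$.

**Theorem 2.** *There is a deterministic polynomial-time algorithm that, given a feasible instance of socially fair matroid clustering with optimum $z^*$, finds an independent set $C$ such that*
$$\operatorname{fair-cost}(C)\le e^{O(p)}\log^2\ell\,(\log\log\ell)^2\cdot z^*\qquad\text{and}\qquad d(v,C)\le 495\,r(v)\ \text{ for all }v.$$

**Theorem 3.** *Assume that $\mathrm{NP}\not\subseteq\bigcap_{\delta>0}\mathrm{DTIME}(2^{n^\delta})$. There is a constant $c>0$ such that, for every $p\ge1$, no deterministic polynomial-time algorithm achieves ratio $c\log^2\ell/(\log\log\ell)^4$. This holds when the points lie on a line, all radii are infinite, and exactly one center of each type must be opened.*

The algorithm of [MV21] closes tentative centers independently of one another. Under quotas, opening one center may force a long chain of replacements, and their strengthened LP has gap $\Omega(\ell)$ (Remark 18). We therefore start from a solution with $O(\ell)$ extra centers and repair it along augmenting paths that are cheap for all groups.

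The main difficulty is that the clustering cost is not a sum of fixed costs of the exchanged centers. A point that loses its center moves to another one, which may also be closed later. Each move can multiply its distance by a constant, and a path that is cheap for the optimum can become expensive for the algorithm.

We control this drift in two ways. First, we use the volume radii of [MV21] to build *anchors*. They bound the effect of a single closing and allow only one uncharged multiplication per point. Second, we choose the tentative centers using estimates of the optimal connection costs. If the repair gets stuck, it produces a hyperplane separating the estimates from the true costs, and the ellipsoid method supplies new estimates.

**Related Work.** Without a matroid, constant ratios are known when $k$ or $\ell$ is small [GJ21, GSV22]. Funk et al. [FHHS26] combine representative centers with balanced clusters, for a single cost function.

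Paths that are cheap under many cost functions were studied in [LXZ24, MOT24], which give polylogarithmic approximations in quasi-polynomial time. See [BLR25] for extensions, including to bipartite matching. Theorem 3 follows by a short reduction from the hardness result of Carlson, Makarychev, and Mosenzon [CMM26].

Our path subroutine combines exponential prices [AAFPW97] with a polynomial-time substitute for the recursive greedy method [CP05]. Such substitutes were recently found for submodular orienteering by Rohwedder [Roh26] and by Belgi and Nutov [BN26]. The search of [BN26] revises $O(L\log L)$ earlier choices in $L$ steps. Our Lemma 19 is a statement of the same kind with a slightly weaker bound. We prove it to keep the paper self-contained and do not claim the principle as new.

## 2 Preliminaries

We write $\mathcal B(v,t)=\{u:d(u,v)\le t\}$, $d(v,\emptyset)=\infty$, and $a_+=\max(a,0)$. Distinct points may be at distance zero. We assume that $\ell\ge4$ and that the diameter is positive. We treat powers and exponentials as exact; computing them to polynomially many bits affects only the constants in the cost bound.

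We cap the radii at the diameter and then replace $r(v)$ by $\min_u(r(u)+d(u,v))$. The feasible sets do not change, and $r$ becomes 1-Lipschitz.

Let $C^*$ be an optimal solution. We assume that we know a positive number $z_g\ge z^*$, and we bound our cost in terms of $z_g$ (see Appendix A). We scale the weights so that $z_g=14^{-p}$. For $a,b\ge0$, convexity gives
$$(3a+2b)^p\le 6^p(a^p+b^p).\tag{1}$$

We use the filtering procedure of [CGTS02] several times.

**Definition 4 (filtering).** Let $X\subseteq P$ and $\varrho:X\to\mathbb R_{\ge0}$. Scan $X$ in nondecreasing order of $\varrho$, and keep $v$ unless a point kept earlier lies within distance $\varrho(v)$ of it. The set of kept points is $\operatorname{Filter}(X,\varrho)$. It has two properties.

- **(F1)** Distinct kept points $u,u'$ satisfy $d(u,u')>\max(\varrho(u),\varrho(u'))$.
- **(F2)** Every $v\in X$ has a kept point $u$ with $\varrho(u)\le\varrho(v)$ and $d(u,v)\le\varrho(v)$.

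Let $I$ be a common independent set of matroids $\mathcal M_1,\mathcal M_2$. Its *exchange graph* has the ground set as its vertex set. An element $e\notin I$ is a *sink* if $I+e$ is independent in $\mathcal M_1$. Otherwise, $e$ has an arc to every other element of the $\mathcal M_1$-circuit in $I+e$. Similarly, $e\notin I$ is a *source* if $I+e$ is independent in $\mathcal M_2$. Otherwise, $e$ has an arc from every other element of the $\mathcal M_2$-circuit in $I+e$.

**Lemma 5** ([Cun86]; see also [Sch03, Chapter 41]).

*(a) If $O$ is a common independent set of size $|I|+q$, then the exchange graph has $q$ vertex-disjoint source–sink paths inside $I\cup O$.*

*(b) For every source–sink path $Q$, the set $I\cup Q$ contains a common independent set of size $|I|+1$, which can be found in polynomial time.*

The following subroutine is proved in Appendix B.

**Theorem 6 (cheap paths).** *There are a number $\eta=\eta(\ell)\in(0,\frac12]$, with $1/\eta=O(\log\ell\,(\log\log\ell)^2)$, and a deterministic polynomial-time algorithm with the following guarantee. Its input is a digraph with vertices $s\ne t$, arc costs $c(e)\in\mathbb R^\ell_{\ge0}$, prices $\pi\in\mathbb R^\ell_{>0}$, and $\theta>0$. It either fails or returns an $s$–$t$ path $Q$ with*
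$$\sum_j\pi_j\big(e^{\eta c_j(Q)}-1\big)\le 8\eta\theta .$$
*It does not fail if some $s$–$t$ path $Q^*$ has $\|c(Q^*)\|_\infty\le1$ and $\langle\pi,c(Q^*)\rangle\le\theta$.*

To apply the theorem to source–sink paths with vertex costs, we add $s$ and $t$ and put the cost of each vertex on its incoming arcs.

## 3 LP Relaxation and Volume Radii

Let $\mathcal P(\mathcal M)$ be the independence polytope of $\mathcal M$. The following system is feasible, because $C^*$ satisfies it.
$$
\begin{aligned}
&\textstyle\sum_{v,f}w_j(v)\,d(v,f)^p\,x_{vf}\le z_g&&\forall j,\\
&\textstyle\sum_f x_{vf}=1,\qquad 0\le x_{vf}\le y_f&&\forall v,f,\\
&x_{vf}=0&&\text{if }d(v,f)>r(v),\\
&y\in\mathcal P(\mathcal M).
\end{aligned}
$$

Call a set $C$, not necessarily independent, *admissible* if $\operatorname{fair-cost}(C)\le1$ and $d(v,C)\le30r(v)$ for all $v$. In particular, $C^*$ is admissible. Following [MV21], let
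$$\operatorname{vol}_j(v,t)=t^p\sum_{u\in\mathcal B(v,t)}w_j(u),\qquad \Delta_1(v)=\min\{t:\max_j\operatorname{vol}_j(v,t)\ge1\},$$
where $\min\emptyset=\infty$. We combine these radii with the individual ones:
$$\Delta(v)=\min_{u\in P}\big\{d(v,u)+\min(\Delta_1(u),15r(u))\big\}.$$

**Claim 7.** *The function $\Delta$ is positive, 1-Lipschitz, and at most $15r$. If $t<\Delta(v)$, then $\operatorname{vol}_j(v,t)<1$ for all $j$. Every admissible $C$ satisfies $d(v,C)\le2\Delta(v)$ for all $v$.*

*Proof.* Only the last statement needs an argument. If $d(u,C)>2\Delta_1(u)$, then every point of $\mathcal B(u,\Delta_1(u))$ is farther than $\Delta_1(u)$ from $C$, and some group pays more than 1. Hence $d(u,C)\le2\min(\Delta_1(u),15r(u))$ for every $u$. Now use $d(v,C)\le d(v,u)+d(u,C)$. ∎

**Outline of Our Algorithm.** Fix
$$\kappa=6\cdot432^p,\qquad \Lambda=\frac3\eta\ln\ell+8\kappa\,(1+\ln 6\ell).$$
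We will find a solution of cost $e^{O(p)}\Lambda$.

An *estimate* is a vector $\xi\in\mathbb R^P_{>0}$ with $\sum_vw_j(v)\xi_v\le2$ for all $j$. It is our current guess for the vector $\xi^*_v=d(v,C^*)^p$. Given an estimate, Step 1 builds a partial solution in which at most $6\ell$ requests for a center are unmet. Step 2 removes the unmet requests one at a time. It either completes the solution or separates $\xi$ from $\xi^*$. We then apply the round-or-cut method [CFLP00].

## 4 Step 1: Constructing a Nearly Complete Configuration

### 4.1 Overview

We first round the LP to an admissible set that is independent except for $6\ell$ points. We then define configurations, which are the partial solutions maintained in Step 2. Finally, we show how to pass between configurations and sets of centers.

### 4.2 Rounding with Few Extra Centers

The next lemma is an extreme-point argument; compare [GSV22].

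**Lemma 8.** *Let $\mathcal N$ be a matroid whose ground set is divided into parts, and let $c_1,\dots,c_\ell$ be nonnegative cost vectors. Suppose that some $x\in\mathcal P(\mathcal N)$ has total value 1 on each part and $\langle c_j,x\rangle\le z$ for all $j$. Then we can find, in polynomial time, an independent set $J$ that has at most one element in each part, misses at most $6\ell$ parts, and satisfies $c_j(J)\le2z$ for all $j$.*

*Proof.* Take a vertex $x$ of the given system. Put the elements of value 1 into $J$ and contract them. Delete the elements of value 0. On the remaining set $E$, the vector $x$ is a vertex of the corresponding system for the minor.

By uncrossing, the tight rank constraints are spanned by those of a chain $\emptyset=G_0\subsetneq G_1\subsetneq\dots\subsetneq G_a$. Let $K_i=G_i\setminus G_{i-1}$ for $i\ge1$, and let $K_0=E\setminus G_a$. Let $E_1,\dots,E_b$ be the nonempty remaining parts. Each $E_i$, and each $K_i$ with $i\ge1$, has a positive integer value and hence at least two elements. Since $x$ is a vertex, $|E|\le a+b+\ell$. Equivalently,
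$$|K_0|+\sum_{i\ge1}(|K_i|-2)+\sum_i(|E_i|-2)\le2\ell .$$

Call a part *good* if it has two elements and each lies in a two-element set $K_i$ with $i\ge1$. Since $m\le3(m-2)$ for $m\ge3$, at most $6\ell$ of the remaining parts are not good.

View each element of a good part as an edge joining that part to its set $K_i$. Give it weight $1$, $\frac12$, or $0$ according as its value is greater than, equal to, or less than $\frac12$. A two-element set $K_i$ has value exactly 1, so these weights form a fractional bipartite matching saturating the good parts. Its support contains an integral matching saturating them, which we add to $J$.

The added elements lie in different sets $K_i$. No $e\in K_i$ is spanned by $G_{i-1}$, since $x(G_{i-1}+e)$ exceeds the rank of $G_{i-1}$. Therefore $J$ is independent. All its elements have value at least $\frac12$, which gives the cost bound. ∎

**Lemma 9.** *We can find, in polynomial time, an admissible set $C_0$ that becomes independent after deleting at most $6\ell$ specified points.*

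*Proof.* Solve the LP and put $\mathcal R(v)=(\sum_fd(v,f)^px_{vf})^{1/p}$. Then $\mathcal R(v)\le r(v)$. Let $P'=\operatorname{Filter}(P,4\mathcal R)$. Move the weights of each $v$ to a point $\hat v\in P'$ given by (F2), and call the new weights $w'_j$. We have $\sum_uw'_j(u)\mathcal R(u)^p\le z_g$.

For $u\in P'$, let $D_u=d(u,P'\setminus\{u\})$ and $F_u=\{f:d(u,f)<D_u/2\}$. The sets $F_u$ are disjoint. Create a part for $u$ with the following elements:

- each $f\in F_u$, with value $x_{uf}$ and costs $w'_j(u)d(u,f)^p$;
- a new element $\bar u$, with value $1-\sum_{f\in F_u}x_{uf}$ and costs $w'_j(u)(D_u/2)^p$.

Discard the elements of value zero. The fractional cost of each group is at most $z_g$. Since $D_u>4\mathcal R(u)$, Markov's inequality shows that $\bar u$ has value at most $\frac12$.

Next, pair up points as in [CL12]. Scan $P'$ in nondecreasing order of $D_u$, and pair $u$ with its nearest neighbor $u'$ in $P'$ if both are unpaired. Define a matroid $\mathcal N$ as follows. A set is independent if its original points are independent in $\mathcal M$ and it does not contain both new elements of any pair. Our values lie in $\mathcal P(\mathcal N)$. Apply Lemma 8, and let $C_0$ consist of $J\cap P$ and the points $u$ whose parts were missed.

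Suppose that $\bar u\in J$. Some pair of length at most $D_u$ meets $\{u,u'\}$. Each member $b$ of this pair has $d(u,b)\le2D_u$ and $D_b\le D_u$. One of them has $\bar b\notin J$, and so $d(b,C_0)\le D_u/2$. Thus $d(u,C_0)\le5\cdot D_u/2$.

It follows that $\sum_uw'_j(u)d(u,C_0)^p\le2\cdot5^pz_g$. Minkowski's inequality gives $\operatorname{cost}_j(C_0)\le(4+10)^pz_g=1$.

Finally, an element $f\in F_u$ has positive value only if $d(u,f)\le r(u)$, and $\bar u$ has positive value only if $D_u/2\le r(u)$. Hence $d(u,C_0)\le5r(u)$ for all $u\in P'$. For any $v$, we have $d(v,\hat v)\le4r(v)$ and $r(\hat v)\le5r(v)$. Therefore $d(v,C_0)\le29r(v)$. ∎

### 4.3 Anchors and Configurations

The *anchors* are the points of $\operatorname{Filter}(P,16\Delta)$. The *zone* of an anchor $a$ is $H_a=\mathcal B(a,5\Delta(a))$. We say that $v$ *sees* $u$ if $d(v,u)<\Delta(v)/3$. Let $N(u)$ be the set of points that see $u$.

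**Claim 10.** *If $v$ sees $u$, then $d(v,u)<\Delta(v)/3\le\Delta(u)/2$. Every point sees points of at most one zone. In particular, the zones are disjoint.*

*Proof.* We have $\Delta(v)\le\Delta(u)+\Delta(v)/3$, which gives the first statement. If also $u\in H_a$, then $\Delta(u)\le6\Delta(a)$, and so $d(v,a)<8\Delta(a)$. By (F1), this holds for at most one anchor. Finally, every point sees itself. ∎

We maintain a set $S\subseteq P$ of tentative centers, which we call *sites*. Define its truncated distances and costs by
$$d_S(v)=\min\{d(v,S),\Delta(v)/3\},\qquad A_j(S)=\sum_vw_j(v)\,d_S(v)^p .$$
Note that $d_S(v)$ depends only on the sites that $v$ sees. Every site requests a real center, and so does every anchor whose zone has no site:
$$\operatorname{req}(S)=S\cup\{\text{anchors }a:H_a\cap S=\emptyset\}.$$

**Definition 11.** A *configuration* $(S,I)$ consists of a set of sites $S$ and a set $I$ of pairs $(u,f)$, where $u\in\operatorname{req}(S)$ and $d(u,f)\le2\Delta(u)$. The points $u$ in these pairs are distinct. The *centers* $f$ are distinct and form an independent set. The *deficiency* of the configuration is $|\operatorname{req}(S)|-|I|$. We put
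$$V_j(S,I)=\sum_{(u,f)\in I,\ u\in S}\operatorname{vol}_j\big(u,d(u,f)/2\big).$$

### 4.4 Relating Configurations and Sets of Centers

**Lemma 12.** *Let $C$ be the set of centers of a configuration $(S,I)$ of deficiency zero. Then $d(v,C)\le33\Delta(v)$ for all $v$, and*
$$\operatorname{cost}_j(C)\le99^pA_j(S)+3^pV_j(S,I).$$

*Proof.* Each zone $H_a$ contains a point $u\in\operatorname{req}(S)$. Hence $d(a,C)\le5\Delta(a)+2\Delta(u)\le17\Delta(a)$. The first statement follows from (F2).

If $d_S(v)=\Delta(v)/3$, we get $d(v,C)\le99d_S(v)$. Otherwise, let $u$ be the site nearest to $v$, let $(u,f)\in I$, and put $t=d(u,f)/2$. If $d(v,u)>t$, then $d(v,C)\le3d_S(v)$. If $d(v,u)\le t$, then $d(v,C)\le3t$, and $v$ contributes $w_j(v)t^p$ to $V_j(S,I)$. ∎

The next lemma goes in the other direction. We apply it to $C_0$ in the algorithm and to $C^*$ in the analysis.

**Lemma 13.** *Let $C$ be admissible, and let $o(v)$ be a point of $C$ nearest to $v$. For $S\subseteq P$, define*
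$$T=\operatorname{Filter}\big(\{u\in S:2d(u,C)<\Delta(u)\},\ 2d(\cdot,C)\big).$$
*Then:*

*(a) Every $u\in S\setminus T$ satisfies $\min(d(u,T),\Delta(u))\le2d(u,C)$.*

*(b) Every $v\in P$ satisfies $d_T(v)\le3d_S(v)+2d(v,C)$.*

*(c) The map $o$ is injective on $\operatorname{req}(T)$.*

*(d) $\sum_{u\in T}\operatorname{vol}_j(u,d(u,C)/2)\le1$ for every $j$.*

*Proof.* Part (a) follows from (F2).

For (b), we may assume that $d_S(v)=d(v,u)$ for some $u\in S\setminus T$, since otherwise $d_T(v)=d_S(v)$. The function $\min(d(\cdot,T),\Delta)$ is 1-Lipschitz and at least $d_T$. So (a) gives
$$d_T(v)\le d(v,u)+2d(u,C)\le3d(v,u)+2d(v,C).$$

For (c), property (F1) shows that distinct points of $T$ have distinct nearest centers. By (F1) and Claim 7, so do distinct anchors. Now let $u\in T$, and let $a$ be an anchor with $u\notin H_a$. Then $t=d(u,a)>5\Delta(a)$, and
$$d(u,o(a))\ge t-2\Delta(a)>\frac{t+\Delta(a)}2\ge\frac{\Delta(u)}2>d(u,C).$$
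Thus $o(u)\ne o(a)$.

For (d), the balls $\mathcal B(u,d(u,C)/2)$ with $u\in T$ are disjoint by (F1). Every point in the ball around $u$ is at distance at least $d(u,C)/2$ from $C$. The sum is therefore at most $\operatorname{cost}_j(C)\le1$. ∎

Given an estimate $\xi$, put
$$\sigma(u)=2\,(2\Lambda\xi_u)^{1/p},\qquad S_0=\operatorname{Filter}\big(\{u:\sigma(u)<\Delta(u)\},\ \sigma\big).$$

**Lemma 14.** *We can find, in polynomial time, a configuration $(S_1,I_1)$ of deficiency at most $6\ell$ such that $S_1\subseteq S_0$ and, for all $j$,*
$$V_j(S_1,I_1)\le1,\qquad A_j(S_1)\le6^p(2^{p+2}\Lambda+1).$$

*Proof.* We have $d_{S_0}(v)\le\sigma(v)$ for every $v$, either by (F2) or because $\Delta(v)\le\sigma(v)$. Hence $A_j(S_0)\le2^{p+2}\Lambda$.

Apply Lemma 13 to $C_0$ and $S_0$, and let $S_1=T$. Let $I_1$ contain the pairs $(u,o(u))$ for $u\in\operatorname{req}(S_1)$, except those whose center is one of the $6\ell$ extra points. Claim 7 and part (c) show that this is a configuration of deficiency at most $6\ell$. The two bounds follow from (d), (b), and (1). ∎

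## 5 Step 2: Removing the Deficiency

### 5.1 Moves and Their Charges

Consider a configuration $(S,I)$. A site is the *guard* of an anchor $a$ if it is the only site in $H_a$. There are three kinds of *moves*.

- **Serve $u$ by $f$**, where $u\in\operatorname{req}(S)$ and $d(u,f)\le2\Delta(u)$. We identify the pairs in $I$ with these moves.
- **Retire $u$ using $f$**, where $u$ is the guard of $a$ and $d(a,f)\le2\Delta(a)$. This removes $u$ from $S$ and creates the pair $(a,f)$.
- **Close $u$**, where $u$ is a site but not a guard. This removes $u$ from $S$ and uses no center.

A set of moves is independent in $\mathcal M_1$ if the centers it uses are distinct and independent in $\mathcal M$. It is independent in $\mathcal M_2$ if it has at most one move for each $u$. Both are matroids, and $I$ is a common independent set. Every close move is a sink of the exchange graph and has no outgoing arcs. So a path contains at most one close move.

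Suppose that $I'$ is a common independent set of size $|I|+1$ with at most one close move. Executing its moves gives a configuration whose deficiency is smaller by one. Indeed, a retirement replaces the request of a guard by the request of its anchor. A single closing removes one request and empties no zone, because a zone with two sites has no guard.

The charge of a retirement depends on which site may be closed. We therefore fix a set $U$ that is either empty or consists of one non-guard site. We delete the close moves of all sites outside $U$. The moves in $I$, and those serving a point of $\operatorname{req}(S)\setminus S$, have charge zero. The other charges are
$$
\begin{aligned}
c_j(\text{serve }u\text{ by }f)&=\operatorname{vol}_j\big(u,d(u,f)/2\big),\\
c_j(\text{retire }u\text{ using }f)&=\sum_{v\in N(u)}w_j(v)\,\tau_u(v)^p,\qquad \tau_u(v)=\tfrac12\big(d_{S\setminus(U\cup\{u\})}(v)-3d_S(v)\big)_+,\\
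c_j(\text{close }u)&=A_j(S\setminus\{u\})-A_j(S).
\end{aligned}
$$
A retirement may thus triple a truncated distance without charge. This allowance lets us pay for all retirements on a path using only the cost of $C^*$.

**Algorithm 1: Repairing a configuration, given an estimate $\xi$.**

1. Let $(S,I)=(S_1,I_1)$, and set the loads $\lambda_j=0$.
2. While the deficiency $q$ is positive:
   - Put $\pi_j=e^{\eta\lambda_j/3}$, $\Phi=\sum_j\pi_j$, and $\theta=\kappa\Phi/(3q)$.
   - For each choice of $U$, run Theorem 6 on the exchange graph with costs $c/3$, prices $\pi$, and parameter $\theta$.
   - If all runs fail, stop and report *stuck*.
   - Otherwise, take one returned path $Q$ and add $c_j(Q)$ to each $\lambda_j$. Find $I'\subseteq I\cup Q$ by Lemma 5(b), and execute its moves.
3. Return the centers of $I$.

### 5.2 Analysis

**Lemma 15.** *Throughout Algorithm 1, for every $j$,*
$$\lambda_j\le\Lambda,\qquad V_j(S,I)\le1+\Lambda,\qquad A_j(S)\le5\cdot72^p\Lambda .$$

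*Proof.* A round with deficiency $q$ multiplies $\Phi$ by at most $1+8\eta\kappa/(3q)$. Each value $q\le6\ell$ occurs at most once. Therefore
$$\ln\Phi\le\ln\ell+\frac{8\eta\kappa}3(1+\ln6\ell)=\frac{\eta\Lambda}3,$$
and so $\lambda_j\le\Lambda$. Every pair counted in $V_j$ either belongs to $I_1$ or was charged when it entered. This gives the second bound.

For the third, fix a point $v$. Call a round *special* if it retires a guard that $v$ sees. By Claim 10, $v$ sees at most one zone. Once the guard of that zone retires, the zone never contains a site again. So there is at most one special round, and in it $v$ sees exactly one retired guard $u$.

If $S$ and $S'$ are the sites before and after this round, then
$$d_{S'}(v)\le d_{S\setminus(U\cup\{u\})}(v)\le3d_S(v)+2\tau_u(v).$$
By (1), $d_{S'}(v)^p\le6^p(d_S(v)^p+\tau_u(v)^p)$.

In any other round, $d_S(v)$ changes only through a closing. The increase in $w_j(v)d_S(v)^p$ is then exactly the contribution of $v$ to the charge of that closing. All contributions to the charges are nonnegative. Summing over $v$ and using Lemma 14, we get
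$$A_j(S)\le6^p\big(A_j(S_1)+\lambda_j\big)\le(4\cdot72^p+36^p+6^p)\Lambda\le5\cdot72^p\Lambda.\qquad∎$$

Now fix a round. Assign each point that sees a site to one of its nearest sites, and let $P_u$ be the set of points assigned to $u$. Define
$$\alpha(u)=\sum_j\pi_j\sum_{v\in P_u}w_j(v)\,d_S(v)^p,\qquad \alpha(X)=\sum_{u\in X}\alpha(u).$$
Let $T\subseteq S$ and $o$ be given by Lemma 13 for $C=C^*$. The algorithm knows $\alpha$, but it does not know $T$.

**Lemma 16.** *If $\alpha(S\setminus T)\le\alpha(S)/\Lambda$, then the algorithm does not get stuck in this round.*

*Proof.* Define a set $O$ with one move for each point of $\operatorname{req}(S)$:

- If $u\in T$ or $u\in\operatorname{req}(S)\setminus S$, serve $u$ by $o(u)$.
- If $u\in S\setminus T$ is the guard of $a$, retire $u$ using $o(a)$. In this case $a\in\operatorname{req}(T)$.
- Close every other site.

These moves are allowed by Claim 7. By Lemma 13(c), they use distinct points of $C^*$. So $O$ is a common independent set of size $|I|+q$. Lemma 5(a) gives $q$ disjoint source–sink paths inside $I\cup O$.

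Evaluate the charges of each path with $U$ equal to the set of sites it closes. This is a valid choice of $U$, and it is disjoint from $T$. We bound the three kinds of charges.

*Serving.* By Lemma 13(d), the charges over all $q$ paths total at most 1 for each group.

*Retiring.* For a retired guard $u$, we have $T\subseteq S\setminus(U\cup\{u\})$. Lemma 13(b) then gives $\tau_u(v)\le d(v,C^*)$. The sets $N(u)$ of distinct guards are disjoint by Claim 10. So these charges also total at most 1 for each group.

*Closing.* Removing $u$ affects only the points of $P_u\subseteq N(u)$. By Claims 10 and 7,
$$c_j(\text{close }u)\le\sum_{v\in N(u)}w_j(v)\,(\Delta(v)/3)^p\le\operatorname{vol}_j(u,\Delta(u)/2)<1.$$
Each path has at most one closing. Hence every one of the $q$ paths has charge at most 3 for each group.

It remains to bound the total price. For $u\in S\setminus T$, Lemma 13(b) and (1) give
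$$c_j(\text{close }u)\le\sum_{v\in P_u}w_j(v)\,d_T(v)^p\le6^p\sum_{v\in P_u}w_j(v)\big(d_S(v)^p+d(v,C^*)^p\big).$$
By the hypothesis and Lemma 15,
$$\alpha(S\setminus T)\le\frac1\Lambda\sum_j\pi_jA_j(S)\le5\cdot72^p\,\Phi .$$
The sets $P_u$ are disjoint. So the sum of $\langle\pi,c(Q)\rangle$ over the $q$ paths is at most
$$2\Phi+6^p\big(\alpha(S\setminus T)+\Phi\big)\le\kappa\Phi .$$

One of the paths therefore has $\|c(Q)/3\|_\infty\le1$ and $\langle\pi,c(Q)/3\rangle\le\theta$. The run of Theorem 6 with its set $U$ succeeds. ∎

**Lemma 17.** *If the algorithm gets stuck, then $\alpha(S)>0$ and*
$$\sum_{u\in S}\frac{\alpha(u)}{\alpha(S)}\cdot\frac{\xi^*_u}{\xi_u}\ge2.\tag{2}$$

*Proof.* By Lemma 16, $\alpha(S\setminus T)>\alpha(S)/\Lambda$. In particular, $\alpha(S)>0$.

Let $u\in S\setminus T$. Since $S\subseteq S_0$, both $d(u,T)$ and $\Delta(u)$ exceed $\sigma(u)$. Lemma 13(a) gives $2d(u,C^*)>\sigma(u)$, that is, $\xi^*_u>2\Lambda\xi_u$. So the terms with $u\in S\setminus T$ already sum to more than 2. ∎

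**Proof of Theorem 2.** Let $\delta=1/(2+2\sum_{j,v}w_j(v))$, and consider the box
$$\Xi=\{\zeta\in\mathbb R^P:\ \xi^*_v+\delta\le\zeta_v\le\xi^*_v+2\delta\ \text{ for all }v\}.$$
It has volume $\delta^n$ and lies in $[0,\operatorname{diam}(P)^p+1]^P$. All its points satisfy
$$\zeta_v\ge\delta\quad\forall v,\qquad\qquad\sum_vw_j(v)\zeta_v\le2\quad\forall j.\tag{3}$$

Run the ellipsoid method [GLS88] with $\Xi$ as the target. If the current query $\xi$ violates an inequality in (3), use that inequality as the cut. Otherwise $\xi$ is an estimate, and we run Algorithm 1. If it gets stuck, use the cut
$$\sum_{u\in S}\frac{\alpha(u)}{\alpha(S)}\cdot\frac{\zeta_u}{\xi_u}\ge2 .$$
Its coefficients are nonnegative, so it holds on $\Xi$ by (2). At $\zeta=\xi$, its left-hand side equals 1.

Every ellipsoid contains $\Xi$, so there can be only polynomially many cuts. Hence some run of Algorithm 1 returns an independent set $C$. By Lemmas 12 and 15,
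$$d(v,C)\le33\Delta(v)\le495\,r(v),\qquad \operatorname{fair-cost}(C)\le e^{O(p)}\Lambda .$$
Undoing the scaling multiplies the cost by $14^pz_g$. Since $\Lambda\le e^{O(p)}\log^2\ell\,(\log\log\ell)^2$, the choice of $z_g$ in Appendix A completes the proof. ∎

## 6 Hardness of Approximation

In $\ell_\infty$-Shortest Path, we are given a digraph with nonnegative cost vectors $c(e)$ on its arcs. We seek an $s$–$t$ path $Q$ minimizing $\|c(Q)\|_\infty$. Under the assumption of Theorem 3, there is a constant $c'>0$ such that no deterministic polynomial-time algorithm achieves ratio $c'\log^2N/(\log\log N)^4$ on instances of size $N$ [CMM26, Theorem 1.4].

**Proof of Theorem 3.** We show that a $\beta$-approximation for clustering gives a $\beta$-approximation for this problem. We may assume that an $s$–$t$ path exists, the optimum is positive, no arc enters $s$, and no arc leaves $t$. Add a loop of cost zero at every vertex other than $s$ and $t$.

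Call an arc set a *cover* if it has exactly one arc leaving each $u\ne t$ and exactly one entering each $v\ne s$. Every cover contains an $s$–$t$ path. Conversely, adding loops turns any such path into a cover of the same cost.

Create a *location* for each vertex $u\ne t$ and for each arc. Locations are unit intervals on the line, at distance at least $M$ from one another. Create a *type* for each vertex $v\ne s$ and for each arc. There are equally many locations and types. For each arc $e=(u,v)$, create three points:

- a point of type $e$ in location $u$;
- a point $e^0$ of type $e$ at one end of location $e$;
- a point $e^1$ of type $v$ at the other end of location $e$.

Group $j$ gives weight $c_j(e)$ to each point $e^0$ and weight zero to all other points. One extra group gives weight $\mu/n$ to all $n$ points, where $\mu$ is the smallest positive cost coordinate. Choose $M>\beta n\sum_{e,j}c_j(e)/\mu$.

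A solution with an empty location costs more than $\beta\sum_{e,j}c_j(e)$. In any other solution, each location has exactly one center. Let $E'$ be the set of arcs whose type is used in a vertex location. Exactly one arc of $E'$ leaves each $u\ne t$. Location $e$ uses $e^1$ if $e\in E'$, and it uses $e^0$ otherwise. The quota of type $v$ therefore says that exactly one arc of $E'$ enters $v$.

So solutions without empty locations correspond exactly to covers. Group $j$ pays $c_j(E')$, and the extra group pays at most $\mu$. The fair cost is thus $\|c(E')\|_\infty$. The two optima coincide, and a $\beta$-approximate clustering yields a $\beta$-approximate path. Finally, repeat groups so that $\ell=N+1$. ∎

**Remark 18.** Apply this construction to $m$ internally disjoint $s$–$t$ paths of $m$ arcs each, where every arc of path $j$ costs 1 in coordinate $j$ only. There are $m+1$ groups, and the optimum is $m$. The average of the $m$ path solutions has LP cost 1. It connects every point $v$ within distance $1\le\Delta_1(v)$, so it satisfies the additional constraints of [MV21] with budget 1. Thus their strengthened LP has gap $\Omega(\ell)$ under quotas.

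## Appendix A: Choosing $z_g$

Let $\beta z_g$ be the cost bound proved in Section 5. Let $m_-$ and $m_+$ be the smallest and largest positive numbers of the form $w_j(u)d(u,v)^p$. If there are none, all solutions cost zero and any $z_g$ works. Otherwise, every nonzero fair cost lies in $[m_-,nm_+]$.

We try all powers of two in $[m_-/(4\beta),\,2nm_+]$; there are polynomially many. We abandon a value if the LP is infeasible, if Algorithm 1 gets stuck with $\alpha(S)=0$, or if the ellipsoid method exceeds its iteration bound. None of these happens when $z_g\ge z^*$. Every returned set is independent and satisfies the radius bound, and we output the cheapest one.

If $z^*>0$, some value lies in $[z^*,2z^*]$. If $z^*=0$, the smallest value gives cost less than $m_-$, and hence cost zero.

## Appendix B: Finding Cheap Paths

### B.1 Searching a Tree with Few States

Consider a rooted tree whose leaves all have depth $L\ge4$. It is given by a routine that lists the children of a node. Each node $x$ has one of $m$ *states*, denoted $\operatorname{st}(x)$. Nodes with equal states have equal depths.

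A *guide* $g$ selects one child of every non-leaf. A *$g$-chain* is a sequence of non-leaves $x_a,\dots,x_b$, with $x_i$ at depth $i$, such that $\operatorname{st}(x_{i+1})=\operatorname{st}(g(x_i))$ for $a\le i<b$. Thus a chain follows the guide but may jump between nodes with the same state.

**Lemma 19** (cf. [BN26]). *There is $\rho=\rho(L)\ge1$, with $\rho=O(\log L\,(\log\log L)^2)$, for which the following holds. With $\operatorname{poly}(m,L)$ calls to the routine and polynomial overhead, we can find a set $Y$ of nodes such that every guide $g$ has a $g$-chain $x_0,\dots,x_{L-1}$ satisfying:*

*(a) the paths from the root to $x_0,\dots,x_{L-1}$ together use at most $\rho L$ distinct edges;*

*(b) $\operatorname{st}(g(x_{L-1}))\in\operatorname{st}(Y)$.*

*Proof.* Put
$$\phi=1+\lceil\log_2\log_2L\rceil,\qquad B=2\phi,\qquad h=\lceil\log_BL\rceil,\qquad\rho=hB^2 .$$
Then $h\le\log_2L\le2^{\phi-1}$. A *level-$i$ block* is a nonempty set of depths of the form $[bB^i,(b+1)B^i)\cap[0,L)$, with $b$ an integer.

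We use a recursion with size caps, a device also used in [Par19]. The procedure $\operatorname{Search}(i,J,X,W,K)$ takes a level-$i$ block $J$, a set $X$ of nodes with depths in $J$, a set $W$ of blocked states, and a cap $K\ge1$. The nodes of $X$ have a common ancestor at depth $\min J$, called the *hub* of the call.

The call builds and returns a set $Y$, initially empty. To *record* a set, it adds each of its nodes to $Y$ unless the state of that node is already in $W\cup\operatorname{st}(Y)$. If $|Y|\ge K$ after the whole set is processed, the call *overflows* and returns $Y$ at once. Put $K_\psi=K^{1-2^{-\psi}}$ for $\psi<\phi$, and $K_\phi=K$.

1. Record $X$.
2. If $i=0$, record the children of the node in $Y$, if there is one.
3. If $i>0$, process the level-$(i-1)$ blocks $J'\subseteq J$ in increasing order. For each one, let $\mathcal X_1$ consist of the singletons $\{x\}$ with $x\in Y$ at a depth in $J'$. Then run phases $\psi=1,\dots,\phi$:
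   - Set $W'=W$ and $\mathcal X_{\psi+1}=\emptyset$.
   - For each $X'\in\mathcal X_\psi$ in turn, compute and record $Y'=\operatorname{Search}(i-1,J',X',W',K_\psi)$. If that subcall overflowed, add $\operatorname{st}(Y')$ to $W'$, and add the set $\{x\in Y':\operatorname{depth}(x)\in J'\}$ to $\mathcal X_{\psi+1}$.

Every returned node descends from the hub, so each subcall receives a valid input. We output $\operatorname{Search}(h,[0,L),\{\text{root}\},\emptyset,m+1)$, which cannot overflow.

*Running time.* Within a phase, the overflowing subcalls return disjoint sets of at least $K_\psi$ states each. All these states enter $\operatorname{st}(Y)$. So, as long as the call has not overflowed, $|\mathcal X_\psi|\le K^{2^{1-\psi}}$ for $\psi\le\phi$, and $\mathcal X_{\phi+1}=\emptyset$.

Put $\nu=(m+1)^{1/h}$. Then $|\mathcal X_\psi|K_\psi^2\le K^2$ for $\psi<\phi$, and $|\mathcal X_\phi|K_\phi^2\le\nu K^2$. Since $1+B\phi\nu\le B^2\nu$, induction shows that a level-$i$ call generates at most $(B^2\nu)^iK^2$ calls. The total is at most $(BL)^2(m+1)^3$.

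*Constructing a chain.* Fix a guide $g$. Consider a call that does not overflow, and a state $\omega\in\operatorname{st}(X)\setminus W$. We construct a nonempty $g$-chain $x_a,\dots,x_b$ with depths in $J$ and $\operatorname{st}(x_a)=\omega$. Its *exit state* $\omega'=\operatorname{st}(g(x_b))$ will satisfy
$$\omega'\in W,\qquad\text{or}\qquad b=\max J\ \text{ and }\ \omega'\in\operatorname{st}(Y).$$
We call such a chain a *level-$i$ piece*. For $i=0$, it consists of the only node of $X$. For $i>0$, it will be a concatenation of level-$(i-1)$ pieces, at most $\phi$ in each sub-block.

Start in phase 1 of the sub-block $J'$ containing the depth of $\omega$. We maintain that, in phase $\psi$, the current state lies outside $W$ and occurs in some $X'\in\mathcal X_\psi$. Consider the subcall on $X'$.

If the current state is blocked in that subcall, or if the subcall overflows, then the state occurs in a member of $\mathcal X_{\psi+1}$. We pass to the next phase. Otherwise, we append the piece that induction gives for this subcall, and its exit state $\omega'$ becomes the current state. There are three cases.

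- If $\omega'\in W$, we are done.
- If $\omega'\notin W$ and its depth is in $J'$, then $\omega'\in W'\setminus W$. So it occurs in a member of $\mathcal X_{\psi+1}$, and we pass to the next phase.
- Otherwise, $\omega'$ has depth $\max J'+1$ and lies in $\operatorname{st}(Y')\cup(W'\setminus W)\subseteq\operatorname{st}(Y)$. We pass to phase 1 of the next sub-block, or finish if there is none.

Since $\mathcal X_{\phi+1}=\emptyset$, each sub-block contributes at most $\phi$ pieces. For the top call, $W=\emptyset$, and we obtain a chain satisfying (b).

*Counting edges.* Let $M_i$ be the number of level-$i$ pieces in this chain. They partition $[0,L)$ into intervals. Cutting these at the multiples of $B^{i-1}$ gives at most $M_i+L/B^{i-1}$ intervals. Therefore
$$M_{i-1}\le\phi\,(M_i+L/B^{i-1}).$$
Since $M_h=1\le L/B^{h-1}$ and $B=2\phi$, induction gives $M_i\le L/B^{i-1}$ for all $i$.

The hub of a level-$(i-1)$ piece lies at most $B^i$ edges below the hub of the enclosing level-$i$ piece. The top hub is the root, and each level-0 piece is its own hub. So the paths in (a) use at most $\sum_{i=1}^hM_{i-1}B^i\le hB^2L$ edges. ∎

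### B.2 Proof of Theorem 6

Put $L=8\ell$, $\rho=\rho(L)$, $\eta=1/(4\rho)$, and $\varepsilon=\eta\theta/\ell$.

*Legs.* Let the digraph have $n'$ vertices, and give each arc the integer size $\lfloor n'\|c(e)\|_1\rfloor$. A *leg* is either a simple path of total size at most $n'$, possibly empty, or a single arc with $\|c(e)\|_\infty\le1$. Every leg costs at most 2 in each coordinate. For any nonnegative prices, a cheapest leg between two vertices can be found by a shortest-path computation on pairs (vertex, total size).

The path $Q^*$ splits into at most $2\ell-1$ nonempty legs $R_1^*,R_2^*,\dots$. To see this, repeatedly remove the longest prefix of $\ell_1$-cost at most 1, and then the next arc. Each complete pair removes more than 1 from a total of at most $\ell$.

*The tree.* For a walk $Z$ from $s$, let $\pi_j(Z)=\pi_je^{\eta c_j(Z)}$. Each tree node carries a walk and a counter. The root carries the empty walk and counter 0. Children are defined as follows, down to depth $L$.

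- A node $(Z,b)$ with $b>0$ has the single child $(Z,b-1)$.
- A node $(Z,0)$ has one child for each vertex $v$ reachable by a leg from the end of $Z$. Let $R$ be a cheapest such leg under the prices $\pi(Z)$, taking the empty leg if $Z$ ends at $v$. The child is
$$\Big(ZR,\ \min\big\{L,\ \lfloor\|\pi(ZR)-\pi(Z)\|_1/\varepsilon\rfloor\big\}\Big).$$

The state of a node consists of its depth, last vertex, and counter. There are polynomially many states. Call a leg *completed* once its counter reaches zero. A completed leg raises $\|\pi(\cdot)\|_1$ by at most $\varepsilon$ times the number of tree edges it occupies.

We apply Lemma 19. If $Y$ has a node with state $(L,t,0)$, its walk $Z$ satisfies $\|\pi(Z)-\pi\|_1\le\varepsilon L=8\eta\theta$. We return an $s$–$t$ path contained in $Z$. Otherwise we fail.

*Correctness.* Suppose that $Q^*$ exists. Define a guide on nodes with counter zero as follows. At the start vertex of $R_i^*$, it selects the child for the end vertex of $R_i^*$. Elsewhere, it selects the empty leg. Take the chain from Lemma 19, and suppose that its exit state is not $(L,t,0)$. Then all $L$ steps of the chain belong to legs that the guide started for $R_1^*,R_2^*,\dots$, in this order.

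Let $(Z_i,0)$ be the chain node at which the $i$-th leg $R_i$ starts. Let $\hat\pi$ be the coordinatewise maximum of the vectors $\pi(Z_i)$. Each $\pi(Z_i)-\pi$ is the sum of the nonnegative increments of the completed legs on its root path. So $\hat\pi-\pi$ is at most the sum of the increments over the union of these root paths. Distinct legs occupy disjoint sets of tree edges, and Lemma 19(a) gives
$$\|\hat\pi-\pi\|_1\le\varepsilon\rho L .$$

Since $e^x-1\le2x$ on $[0,1]$ and $R_i$ is a cheapest leg,
$$\|\pi(Z_iR_i)-\pi(Z_i)\|_1\le2\eta\,\langle\pi(Z_i),c(R_i)\rangle\le2\eta\,\langle\hat\pi,c(R_i^*)\rangle .$$
Leg $R_i$ thus takes at most $1+(2\eta/\varepsilon)\langle\hat\pi,c(R_i^*)\rangle$ steps. Summing and using both assumptions on $Q^*$, we obtain
$$L\le2\ell-1+\frac{2\eta}{\varepsilon}\,\langle\hat\pi,c(Q^*)\rangle\le2\ell-1+\frac{2\eta}{\varepsilon}\,(\theta+\varepsilon\rho L)=4\ell-1+\frac L2=L-1 .$$
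This is a contradiction. Hence the exit state is $(L,t,0)$, and by Lemma 19(b) the algorithm does not fail. ∎
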